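# Squaring Is Unavoidable in Primal-Dual Reductions of the Incomplete Linear Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many optimal solutions are created when the incomplete linear assignment problem (ILAP) is reduced to the complete one (LAP). The reduction of Dlask and Savchynskyy turns $N$ optimal solutions into at most $N^2$, and it translates primal and dual solutions by linear maps. We prove that no reduction with such maps avoids the square, whatever its size. If a reduction of this kind preserves uniqueness of the optimum, then on every instance it has at least as many optimal solutions as theirs. Without that assumption, a reduction for $n\times n$ instances either squares the number of optimal solutions or turns some instance with $2^n$ of them into one with $n^{\Omega(n)}$. Both results follow from a structure theorem that splits the constructed LAP into two halves. The exponent 2 is also optimal for symmetric reductions of subexponential size, with no assumption on dual solutions.

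## 1 Introduction

The *linear assignment problem* (LAP) asks for a cheapest bijection between a set of vertices and a set of labels. In the *incomplete LAP* (ILAP), vertices and labels may stay unassigned. The ILAP is a subproblem of the quadratic assignment problems arising in computer vision [1, 3], and it is commonly solved by reducing it to the LAP [2].

Such reductions create ties. Ties produce duplicates when solutions are ranked [6], and they invalidate guarantees that need a unique optimum, such as that of max-product belief propagation [7]. Padding with dummy vertices and labels can turn one optimal solution into factorially many. Dlask and Savchynskyy [1, Section 3.1] observed that their reduction, which we call the *mirror reduction*, turns $N$ optimal solutions into at most $N^2$. We ask whether the square is necessary.

We mainly consider reductions that share three features with theirs:

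- the graph of the LAP depends only on which vertex-label pairs are allowed,
- the costs of the LAP are linear in the costs of the ILAP, and the optimal values agree,
- dual-feasible solutions are translated back by a linear map that preserves the objective.

We place no bound on the size of the LAP or on the time needed to construct it.

**Related Work.** Joining two copies of a bipartite graph is an established device, see Ramshaw and Tarjan [4]. The version with split costs, its primal and dual maps, and the bound $N^2$ are from [1], which is the closest work to ours. The ILAP can also be solved directly [5]. We know of no earlier lower bound on the number of optimal solutions that holds for a whole class of reductions.

A reduction in our sense is an extended formulation of the bipartite matching polytope by a face of the Birkhoff polytope. Lower bounds on the *size* of extended formulations are known when they are symmetric [8], given by uncapacitated flows [9], or non-degenerate [10]. Linear maps in both directions between linear programs also occur in dimension reduction by colour refinement [11].

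We borrow several tools. Section 5 uses Schrijver's permanent inequality [12] in the form due to Gurvits [13], with a coding argument in the spirit of Shannon's bound for switching networks [14]. Section 6 uses small supports of stabilizers, following Yannakakis [8], and Valiant's superconcentrators [16].

**Contribution.** Among reductions with the three features that preserve uniqueness, the mirror reduction has the fewest optimal solutions on every instance (Theorem 3). If the allowed pairs form a 2-connected graph, it also has the smallest graph (Corollary 1). Giving up uniqueness does not lower the exponent, even if an extra factor $2^{O(n)}$ is permitted (Theorem 5 and Corollary 2). For reductions of subexponential size that preserve uniqueness, symmetry can replace the dual map as a reason for the exponent 2 (Theorem 6). Along the way, we show that preservation of the relative interior, proved in [1] for the mirror reduction, is automatic under a mild degree condition (Theorem 1).

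**Structure of the Paper.** Section 2 defines reductions and characterizes those with a dual map. Section 3 proves the structure theorem. Sections 4 and 5 apply it to reductions that preserve uniqueness and to general ones, respectively. Section 6 treats reductions without a dual map.

## 2 Reductions and Relative-Interior Solutions

Let $V$ and $L$ be disjoint finite sets of *vertices* and *labels*, and call the members of $U=V\cup L$ *elements*. The allowed vertex-label *pairs* form a bipartite graph $G=(U,E)$, the *pattern*. Subtracting the cost of leaving a vertex unassigned from all costs of that vertex shifts the objective by a constant. We therefore take this cost to be zero, so that an instance is a vector $\theta\in\mathbb R^E$.

An *assignment* is a matching of $G$, and it is *complete* if it covers $U$. We identify matchings with their incidence vectors. The ILAP and its dual read

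$$
\begin{array}{lll}
 & \min\ \theta\cdot\mu & \max\ \sum_{u\in U}\gamma_u\\[2pt]
\forall e=v\ell\in E: & \mu_e\ge0 & r_e:=\theta_e-\gamma_v-\gamma_\ell\ge0\\[2pt]
\forall u\in U: & s_u(\mu):=1-\sum_{e\ni u}\mu_e\ge0\qquad & r_u:=-\gamma_u\ge0 .
\end{array}\tag{1}
$$

The primal feasible set $P$ is the convex hull of the assignments. We call the affine functions $\mu_e$ and $s_u$ the *slacks*, and write $r_f$ for the dual expression on the same line as the slack $f$. Then

$$
\sum_f r_f\,f(\mu)=\theta\cdot\mu-\sum_u\gamma_u .\tag{2}
$$

An LAP is given by a bipartite graph $G'=(V'\cup L',E')$, whose constituents we call *nodes* and *edges*, and by costs $\theta'\in\mathbb R^{E'}$. Its feasible set $P'$ consists of the vectors $y\ge0$ that sum to 1 at each node. The extreme points of $P'$ are the perfect matchings. The dual maximizes $\sum_z\gamma'_z$ subject to $r'_a:=\theta'_a-\gamma'_z-\gamma'_{z'}\ge0$ for all edges $a=zz'$.

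A *reduction* for $G$ is a graph $G'$ with a linear map $\pi$ such that $\pi(P')=P$. It sends $\theta$ to $\theta'=\pi^\top\theta$. Every linear cost map that always preserves the optimal value has this form, since a polytope is determined by its support function. We write $N(\theta)$ for the number of optimal assignments and $N'(\theta)$ for the number of optimal perfect matchings.

A *dual map* is a linear map $(\theta,\gamma')\mapsto\gamma$ that sends each dual-feasible solution for $\theta'$ to a dual-feasible solution of (1) with the same objective. A *section* is an affine map $\iota\colon P\to P'$ with $\pi(\iota(\mu))=\mu$.

We will repeatedly use one observation. The smallest face of $P'$ containing $y$ is spanned by the perfect matchings in the support of $y$. Hence, if $\pi(y)$ lies in a face of $P$, so do the images of all these matchings.

**Example 1.** The mirror reduction takes two copies of $G$ and joins the two copies of each element by an edge. The map $\pi$ averages the two copies of each pair, and the dual map adds the two variables of each element [1, Theorem 5]. A perfect matching amounts to two assignments covering the same elements, and its cost is the average of their costs. The number of optimal ones is thus

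$$
N_{\rm mir}(\theta)=\big|\{(M,M')\mid M,M'\text{ are optimal and cover the same elements}\}\big| .\tag{3}
$$

This is at most $N(\theta)^2$, with equality if all optimal assignments are complete.

The *padding reduction* puts the whole cost on the first copy and extends the second to a complete bipartite graph. An assignment with $k$ pairs then has $k!$ preimages. Both reductions have a section, which places $\mu$ on both copies and $s_u(\mu)$ on the joining edges.

**Example 2.** Some restriction on reductions is needed. Let $V'$ and $L'$ be copies of the set of all assignments, with edges $(M,M)$, $(M,\emptyset)$ and $(\emptyset,M)$. Give $(\emptyset,M)$ the cost of $M$, and give the other edges cost zero. Then $N'=N$ on every instance.

### 2.1 Dual Maps and Sections

By Farkas' lemma, an affine function that is non-negative on $P$ is a non-negative combination of slacks. No constant term is needed because $1=s_u+\sum_{e\ni u}\mu_e$. In particular, the coordinates of a section can be written as

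$$
\iota_a=\sum_f\kappa_{af}\,f,\qquad \kappa_{af}\ge0 .\tag{4}
$$

**Proposition 1.** *A reduction has a dual map if and only if it has a section.*

*Proof.* Given a dual map, each $r_f$ is a linear function of $(\theta,\gamma')$ that is non-negative on the cone $\{r'\ge0\}$. Farkas' lemma gives

$$
r_f=\sum_a\kappa_{af}\,r'_a,\qquad\kappa_{af}\ge0 .\tag{5}
$$

Define $\iota$ by (4). The cone has non-empty interior, so the two dual objectives agree for all $(\theta,\gamma')$. By (2),

$$
\iota(\mu)\cdot r'=\theta\cdot\mu-\sum_z\gamma'_z\quad\text{for all }\theta,\gamma' .\tag{6}
$$

The coefficients of $\gamma'$ in (6) show that $\iota(\mu)\in P'$. The coefficients of $\theta$ show that $\pi(\iota(\mu))=\mu$.

Conversely, every section satisfies (6). Write it as in (4), define numbers $r_f$ by (5), and put $\gamma_u=-r_u$. Then $\sum_f r_ff(\mu)=\theta\cdot\mu-\sum_z\gamma'_z$ for all $\mu$. Comparing coefficients yields $r_e=\theta_e-\gamma_v-\gamma_\ell$ and $\sum_u\gamma_u=\sum_z\gamma'_z$. Since $r'\ge0$ implies $r\ge0$, this is a dual map. ∎

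### 2.2 Preservation of the Relative Interior

The following lemma is needed both here and in Section 3.

**Lemma 1.** *Let each element lie in at least two pairs, and let a reduction have a section (4). For each slack $f$, there is a vector $\lambda_f\ge0$ with*

$$
\lambda_f\cdot y=f(\pi(y))\quad\text{for all }y\in P' .\tag{7}
$$

*If $\lambda_{fa}>0$, then $\iota_a=c_af$ with $c_a=\kappa_{af}$. Moreover, $\sum_a\lambda_{fa}c_a=1$.*

*Proof.* The minimum of $f\circ\pi$ over $P'$ is zero. Let $\lambda_f$ be the reduced costs of a dual-optimal solution of this minimization problem. Then (7) holds, and substituting $y=\iota(\mu)$ gives $\sum_a\lambda_{fa}\iota_a=f$. So if $\lambda_{fa}>0$, then $\iota_a$ vanishes at each point of $P$ where $f$ does.

It now suffices to find, for each slack $g\ne f$, an assignment with $f=0$ and $g=1$, as this forces $\kappa_{ag}=0$. For $f=\mu_e$, take $\{e'\}$ if $g=\mu_{e'}$, and $\emptyset$ otherwise. For $f=s_u$ and $g=s_w$, take a pair that contains $u$ but not $w$. For $f=s_u$ and $g=\mu_e$, take $e$ and, if $u\notin e$, add a pair that contains $u$ and is disjoint from $e$. These pairs exist because $u$ has two neighbours and $G$ is bipartite. ∎

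We abbreviate $\lambda_{\mu_e}$ to $\lambda_e$ and $\lambda_{s_u}$ to $\lambda_u$.

**Theorem 1.** *Let each element lie in at least two pairs. For any reduction with a dual map, both $\pi$ and the dual map send relative-interior optimizers to relative-interior optimizers.*

*Proof.* A primal and a dual optimizer both lie in the relative interiors of the optimal sets if and only if they are strictly complementary [17]. Let $y$ and $\gamma'$ be such a pair for the LAP. Their images are optimal for (1). Suppose that $f(\pi(y))=0$. By Lemma 1, some edge $a$ has $\lambda_{fa}>0$ and $\kappa_{af}>0$, where $\kappa$ is from (5). Then $y_a=0$ by (7), so $r'_a>0$, and $r_f>0$ by (5). The images are therefore strictly complementary. ∎

## 3 Splitting a Reduction into Two Halves

Fix a reduction with a section $\iota$. Deleting the edges with $\iota_a\equiv0$ leaves a reduction with the same section and does not increase $N'$. In Sections 3–5, we assume that this has been done.

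Given a partition $(X,Y)$ of the nodes of $G'$, call the edges between $X$ and $Y$ *crossing*. The partition is a *splitting* with *capacity* $m\ge0$ and *share* $\rho\in[0,1]$ if the following conditions hold.

- **(S1)** Each crossing edge $a$ has $\iota_a=c_as_u$ for some $c_a>0$ and some element $u$, its *type*. For each $u$, the numbers $c_a$ of the crossing edges of type $u$ sum to $m$.
- **(S2)** The $X$-ends of the crossing edges with type in $V$ all lie on one side of $G'$. The $X$-ends of those with type in $L$ all lie on the other side.
- **(S3)** Let $\mu,\nu\in P$ satisfy $s_u(\mu)=s_u(\nu)$ for all $u$. Let $\iota(\mu|\nu)$ agree with $\iota(\mu)$ on the edges meeting $X$, and with $\iota(\nu)$ on the edges meeting $Y$. Then
$$\pi(\iota(\mu|\nu))=\rho\mu+(1-\rho)\nu .$$

By (S1), the vector $\iota(\mu|\nu)$ is well defined and lies in $P'$. Exchanging $X$ and $Y$ replaces $\rho$ by $1-\rho$. In Example 1, taking the second copy as $X$ gives capacity 1, with share $1/2$ for the mirror reduction and share $0$ for padding. The next theorem says that every reduction resembles one of these two.

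**Theorem 2.** *If $G$ is 2-connected, then there is a splitting with either*

*(a) $0<\rho<1$ and $m>0$, or*

*(b) $\rho=0$ and $m\ge1/2$.*

*Proof.* By Lemma 1, the vectors $\lambda_f$ have pairwise disjoint supports. Put

$$
q=\sum_{v\in V}\lambda_v-\sum_{\ell\in L}\lambda_\ell .
$$

By (7), $q\cdot y=|V|-|L|$ on $P'$. The image under $\iota$ of an interior point of $P$ is strictly positive, so the node equations define the affine hull of $P'$. Hence there is a function $\varphi$ on the nodes such that $q_a=\varphi(z)-\varphi(z')$ for each edge $a=zz'$ with $z\in V'$. Shift $\varphi$ so that its minimum on each component of $G'$ is zero.

We claim that $X_t=\{\varphi>t\}$ and its complement form a splitting for every real $t$. A crossing edge has $q_a\neq0$, so it lies in the support of one $\lambda_u$ and satisfies $\iota_a=c_as_u$. Its $V'$-end is in $X_t$ exactly when $q_a>0$, that is, when $u\in V$. This proves (S2).

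Let $m_u$ be the sum of $c_a$ over the crossing edges of type $u$. Add the node equations over $X_t\cap V'$, subtract those over $X_t\cap L'$, and substitute $y=\iota(\mu)$. This shows that $\sum_vm_vs_v-\sum_\ell m_\ell s_\ell$ is constant on $P$. Thus $m_v=m_\ell$ for each pair $v\ell$, and (S1) follows from connectivity.

For (S3), note that no edge in the support of $\lambda_e$ is crossing. Let $\rho_e\in[0,1]$ be the sum of $\lambda_{ea}c_a$ over the edges inside $X_t$. By (7), the point $\bar\mu=\pi(\iota(\mu|\nu))$ satisfies

$$
\bar\mu_e=\rho_e\mu_e+(1-\rho_e)\nu_e,\qquad s_u(\bar\mu)=s_u(\mu).
$$

Let $\mu$ and $\nu$ be the two perfect matchings of a cycle of $G$. For consecutive pairs $e\in\mu$ and $e'\in\nu$, we obtain $\rho_e+(1-\rho_{e'})=1$. So $\rho_e$ is constant along each cycle. Any two pairs of a 2-connected pattern lie on a common cycle, which proves (S3) and the claim.

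Suppose that some $X_t$ has a share strictly between 0 and 1. Then $0\le t<\max\varphi$, so a component containing a maximizer of $\varphi$ has a crossing edge. This gives (a).

Otherwise, the supports of all $\lambda_e$ lie inside a single level set $H=\{\varphi=t^*\}$. Each of the sets $\{\varphi>t^*\}$ and $\{\varphi<t^*\}$, taken as $X$, gives a splitting with share 0. Let $m^+$ and $m^-$ be their capacities. We show that $m^++m^-\ge1$, which gives (b).

Choose a pair $e=v\ell$. Let $y$ agree with $\iota(\emptyset)$ on the edges inside $H$ and with $\iota(\{e\})$ on all other edges. Then $y$ sums to 1 at each node outside $H$, and to at most 1 at each node of $H$. The deficit comes only from edges of type $v$ or $\ell$ leaving $H$, and it totals at most $2(m^++m^-)$. Thus $y$ is a fractional matching of size at least $|V'|-m^+-m^-$.

If $m^++m^-<1$, integrality of the bipartite matching polytope gives a perfect matching $y^*$ in the support of $y$. The vector $y$ vanishes on the support of every $\lambda_{e'}$, since these edges lie inside $H$. It also vanishes on the support of $\lambda_v$, since these edges do not. By (7), we get both $\pi(y^*)=0$ and $s_v(\pi(y^*))=0$, a contradiction. ∎

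## 4 Reductions That Preserve Uniqueness

A reduction *preserves uniqueness* if $N(\theta)=1$ implies $N'(\theta)=1$. This is necessary for any bound of the form $N'\le N^c$. Every assignment $M$ is the only optimum of some instance, so it then has exactly one preimage in $P'$. This preimage is a perfect matching, which we denote by $\sigma(M)$. A section must satisfy $\iota(M)=\sigma(M)$.

The main result of this section requires two auxiliary lemmas. In both, the reduction preserves uniqueness and has a section $\iota$.

**Lemma 2.** *For each edge $a$, one of the functions $\iota_a$ and $1-\iota_a$ equals $\sum_{e\in A}\mu_e$, where the pairs in $A$ have a common element.*

*Proof.* Both functions take values in $\{0,1\}$ on assignments, and one of them vanishes at $\emptyset$. Its coefficients are 0 or 1, and no two pairs with coefficient 1 are disjoint. Pairwise intersecting edges of a bipartite graph have a common end. ∎

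**Lemma 3.** *If $G$ is 2-connected, then case (b) of Theorem 2 cannot occur.*

*Proof.* Suppose that $\rho=0$ and $m>0$. Let $M,M'$ be the two perfect matchings of a cycle of $G$. The image of $\iota(M|M')$ is $M'$, so $\iota(M|M')=\sigma(M')$. Hence $\iota_a(M)=\iota_a(M')$ for each edge $a$ meeting $X$.

Any two pairs containing an element $u$ lie on a common cycle. So for such an edge $a$, the set $A$ from Lemma 2 is either empty or consists of all pairs containing some $u$. In other words, $\iota_a$ is one of $1$, $s_u$ and $1-s_u$.

At a node of $X$, exactly one edge has $\iota_a(\emptyset)=1$. If its function is $1$, the node has no other edge. If it is $s_u$, the other edges have functions of the form $1-s_w$ that sum to $1-s_u$. Each $w$ lies in at least two pairs, so there is exactly one other edge and its function is $1-s_u$.

Fix $u$, and let $X_u$ be the set of nodes of $X$ whose two edges have the functions $s_u$ and $1-s_u$. Edges with function $1-s_u$ are not crossing, so they form a perfect matching of $X_u$. Therefore $X_u$ has equally many nodes on the two sides of $G'$. The non-crossing edges with function $s_u$ also pair up nodes from opposite sides. The remaining nodes of $X_u$ are the $X$-ends of the crossing edges of type $u$. There is at least one of them, and by (S2) they all lie on one side. This is a contradiction. ∎

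**Theorem 3.** *Let $G$ be any pattern. If a reduction for $G$ has a dual map and preserves uniqueness, then*

$$N'(\theta)\ge N_{\rm mir}(\theta)\quad\text{for every }\theta\in\mathbb R^E .$$

*Proof.* Let $\iota$ be a section, which exists by Proposition 1. For a cycle $C$ of $G$, let $P_C$ be the face of $P$ formed by the points supported on $C$. The edges $a$ for which $\iota_a$ is not identically zero on $P_C$ form a reduction for the pattern $C$. It has a section and preserves uniqueness. By Theorem 2 and Lemma 3, it has a splitting with $0<\rho<1$.

Let $K,K'$ be the two perfect matchings of $C$, and put $y^C(K)=\iota(K|K')$ and $y^C(K')=\iota(K'|K)$. These are perfect matchings of $G'$ with the following properties:

1. Their $a$-th coordinates lie in $\{\iota_a(K),\iota_a(K')\}$.
2. Their images lie in the open segment between $K$ and $K'$.
3. They are distinct, because $\iota(K)\neq\iota(K')$.

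Now let $(M,M')$ be counted in (3). The symmetric difference of $M$ and $M'$ consists of disjoint cycles $C_1,\dots,C_k$. Define

$$
y=\sigma(M\cap M')+\sum_{i=1}^k\big(y^{C_i}(M\cap C_i)-\sigma(\emptyset)\big).\tag{8}
$$

This vector satisfies the node equations. By Lemma 2, each $\iota_a$ depends only on pairs containing one element, and that element is covered by at most one of $M\cap M',C_1,\dots,C_k$. By property 1, at most one of the matchings $\sigma(M\cap M')$ and $y^{C_i}(M\cap C_i)$ differs from $\sigma(\emptyset)$ in coordinate $a$. Hence $y_a\in\{0,1\}$, and $y$ is a perfect matching.

Since $M$ and $M'$ are both optimal, they have the same cost on each $C_i$. By property 2, $y$ is optimal.

It remains to recover $(M,M')$ from $y$. The coordinates of $\pi(y)$ equal to 1 form $M\cap M'$, and the fractional ones form the cycles $C_i$. For each $i$, property 3 gives an edge $a$ on which the two candidates for $y^{C_i}$ differ. Then $\iota_a$ depends on a pair of $C_i$, so $y_a$ equals the $a$-th coordinate of the candidate used in (8). This determines $M\cap C_i$. ∎

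In particular, a pattern admits a reduction with a dual map and $N'=N$ if and only if it is a forest. Indeed, on a forest (3) counts only pairs with $M=M'$. If $G$ has a cycle, costs $-1$ on the cycle and $1$ elsewhere give $N=2$ and $N_{\rm mir}=4$.

**Corollary 1.** *Let $G$ be 2-connected. A reduction that has a dual map and preserves uniqueness has at least $2|U|$ nodes and at least $2|E|+|U|$ edges. If the bound on edges is attained, then $G'$ is the graph of the mirror reduction.*

*Proof.* Take the splitting constructed in Theorem 2, which satisfies (a) by Lemma 3. Each element has a crossing edge of its type. These edges belong to $\sigma(\emptyset)$, so they are disjoint. Since $0<\rho_e<1$, each half contains an edge with $\iota_a=\mu_e$ for each pair $e$. This gives both bounds. If there are no further edges, the node equations force each end of the crossing edge of type $u$ to meet exactly those edges $\mu_e$ of its half for which $u\in e$. ∎

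## 5 Reductions That May Create Ties

One might hope to lower the exponent by accepting a moderate number of ties on uniquely solvable instances. We rule this out for the complete pattern $K_{n,n}$, where $n\ge2$.

### 5.1 Counting Perfect Matchings in a Support

Let $g(t)=-t\ln t+(1-t)\ln(1-t)$, with $0\ln0=0$. We use the following form of Schrijver's inequality.

**Theorem 4** ([12, 13]). *The support of any $y\in P'$ contains at least $\exp\sum_a g(y_a)$ perfect matchings.*

The next lemma shows that the terms at a single node pay for describing how paths continue through it.

**Lemma 4.** *Let $y_1\ge\dots\ge y_d>0$ sum to 1, and let $h=\sum_ig(y_i)$. Then $h\ge0$. If $d\ge2$, there are probability distributions $p(\cdot|i)$ on $\{1,\dots,d\}\setminus\{i\}$ such that*

$$
\sum_{i\ne j}F_{ij}\ln\frac1{p(j|i)}\le12h
$$

*for all $F\ge0$ satisfying $\sum_{j\neq i}(F_{ij}+F_{ji})\le y_i$ for every $i$.*

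*Proof.* For $d=1$ we have $h=0$, so let $d\ge2$. Put $R=1-y_1$, $R_0=\min\{R,1/2\}$, and

$$
\tau=\sum_{i\ge3}y_i,\qquad B=\sum_{i\ge3}y_i\ln(R_0/y_i).
$$

We have $y_2\le R_0$ and $\tau\le2R_0$. For $i\ge3$, we have $y_i\le\min\{R/2,1/3\}\le2R_0/3$, so $B\ge\tau\ln(3/2)$.

Let $\psi(t)=g(t)/t$. On $(0,1/2]$,

$$
-t\,\psi'(t)=2+\frac{\ln(1-t)}t\ge2-2\ln2>0.6 .
$$

Since $\psi(1/2)=0$, the function $g$ is non-negative on $[0,1/2]$. The identity $g(1-t)=-g(t)$ then gives $\psi\le0$ on $[1/2,1]$, and so $\psi(R)\le\psi(R_0)$. The same identity gives

$$
h=\sum_{i\ge2}y_i\big(\psi(y_i)-\psi(R)\big)\ge0.6\sum_{i\ge2}y_i\ln(R_0/y_i)\ge0.6B\ge0 .
$$

Put $w_1=w_2=R_0$ and $w_i=y_i$ for $i\ge3$. Let $p(j|i)$ be proportional to $w_j$ for $j\ne i$. The terms with $\{i,j\}=\{1,2\}$ contribute at most $y_2\ln(1+\tau/R_0)\le\tau$. The other coefficients $F_{ij}$ sum to at most $\tau$, and $p(j|i)\ge w_j/(4R_0)$. These terms therefore contribute at most $\tau\ln4+B$. Finally, $B+(1+\ln4)\tau\le7B\le12h$. ∎

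### 5.2 A Dichotomy for the Complete Pattern

**Theorem 5.** *Every reduction for $K_{n,n}$ with a dual map has at least one of the following properties:*

*(a) $N'(\theta)\ge N(\theta)^2$ for every instance whose optimal assignments are all complete,*

*(b) some instance has $N(\theta)=2^n$ and $N'(\theta)\ge n^{n/96}$.*

*Proof.* Take a section $\iota$ and a splitting $(X,Y)$ from Theorem 2.

Suppose first that $0<\rho<1$. For each complete assignment $M$, choose a perfect matching $y^M$ in the support of $\iota(M)$. This support has no crossing edge, so $y^M$ consists of a part $y^M_X$ inside $X$ and a part $y^M_Y$ inside $Y$. All points of $P'$ within this support have image $M$. Hence each part of $y^M$, extended by zeros, has the same image as the corresponding part of $\iota(M)$.

By (S3), the perfect matching $y^M_X\cup y^{M'}_Y$ has image $\rho M+(1-\rho)M'$. It is optimal whenever $M$ and $M'$ are. Since $0<\rho<1$, the same formula shows that $M\mapsto y^M_X$ and $M\mapsto y^M_Y$ are injective. This proves (a).

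Suppose now that $\rho=0$ and $m\ge1/2$. Let $\theta$ be 0 on a complete assignment $M_0$ and 1 elsewhere. The optimal assignments are the $2^n$ subsets of $M_0$. Let $\mu^\circ$ have all coordinates equal to $1/(2n)$. Both $\mu^\circ$ and $M_0/2$ have $s_u=1/2$ for all $u$, so we may put

$$y=\iota(\mu^\circ\,|\,M_0/2).$$

Its image $M_0/2$ is optimal, and hence so is each perfect matching in its support. Write $h_z=\sum_{a\ni z}g(y_a)$. Theorem 4 and the non-negativity in Lemma 4 give

$$
2\ln N'(\theta)\ge\sum_{z\in X}h_z .\tag{9}
$$

To bound the right-hand side, we use the section to route a flow through $X$ between each vertex and each label.

For a pair $e=v\ell$, let $d^e=\iota(\{e\})-\iota(\emptyset)$. This vector sums to zero at each node. Direct its positive edges from $V'$ to $L'$ and its negative edges the other way. Then $|d^e|$ is a circulation. On a crossing edge, $d^e_a=-c_a$ if the type is $v$ or $\ell$, and $d^e_a=0$ otherwise. By (S2), the edges of one of these two types enter $X$ and those of the other type leave it.

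Decompose the circulation into weighted simple cycles and keep their passages through $X$, reversing them if necessary. We obtain weighted paths that start with a crossing edge of type $v$, visit distinct nodes of $X$, and end with a crossing edge of type $\ell$. Their total weight is $m$. The paths starting with $a$ have total weight $c_a$, and the paths containing any given edge $a$ have total weight at most $|d^e_a|$.

Choose $e=v\ell$ uniformly at random, and then choose one of its paths with probability proportional to the weight. By (4), $d^e_a=\kappa_{ae}-\kappa_{av}-\kappa_{a\ell}$. So for each edge $a$ meeting $X$,

$$
\sum_e|d^e_a|\le\sum_e\kappa_{ae}+n\sum_u\kappa_{au}=2n\,\iota_a(\mu^\circ)=2ny_a .
$$

The random path thus contains $a$ with probability at most $2y_a/(nm)\le4y_a/n$.

For $z\in X$, let $F^z_{ab}$ be $n/4$ times the probability that the path enters $z$ by $a$ and leaves it by $b$. These numbers satisfy the hypothesis of Lemma 4 at $z$. Let $p_z$ be the distributions given by that lemma.

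Given the first edge of the path, the label $\ell$ is still uniform, and the last edge determines it. The conditional entropy of the path is therefore at least $\ln n$. For a fixed first edge, no possible path is a proper prefix of another. So the products of the numbers $p_z(b|a)$ along the possible paths sum to at most 1. Gibbs' inequality now yields

$$
\ln n\le\frac4n\sum_{z\in X}\sum_{a\ne b}F^z_{ab}\ln\frac1{p_z(b|a)}\le\frac{48}n\sum_{z\in X}h_z .
$$

Together with (9), this proves (b). ∎

**Corollary 2.** *Consider reductions for $K_{n,n}$ with a dual map.*

*(a) Fix $c<2$ and $K\ge1$. If $n$ is large enough, none of them satisfies $N'\le K^nN^c$ on all instances.*

*(b) The smallest achievable value of $\max_\theta N'(\theta)/N(\theta)$ is $n^{\Theta(n)}$.*

*Proof.* In case (a) of Theorem 5, the instance with all costs $-1$ has $N=n!$ and $N'\ge(n!)^2$. In case (b), use the instance given there. This proves (a) and the lower bound in (b). The mirror reduction has $N'\le n!\,N$ by (3). ∎

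## 6 Reductions without a Dual Map

### 6.1 Symmetric Reductions

A reduction for $K_{n,n}$ is *symmetric* if the group $\mathrm{Sym}(V)\times\mathrm{Sym}(L)$ acts on $G'$ by automorphisms and $\pi$ commutes with this action on $P'$. The reductions in Examples 1 and 2 are symmetric. Example 2 shows that a bound on the size is now needed.

We use a standard consequence of [15, Theorem 5.2B]. Let $n\ge9$ and $1\le k\le n/4$. Then a subgroup of $\mathrm{Sym}(n)$ of index less than $\binom nk$ contains all even permutations that fix some set of fewer than $k$ points pointwise.

**Theorem 6.** *Let $n\ge9$ and $k=\lfloor n/4\rfloor$. Suppose that a symmetric reduction for $K_{n,n}$ has fewer than $\binom nk$ nodes and preserves uniqueness. Then it has a dual map, or some instance has $N=2^n$ and $N'\ge2^{n(n-1)/2}$. In either case, some instance has $N\ge2^n$ and $N'\ge N^2$.*

*Proof.* Apply the quoted result to both factors of the group. Each node $z$ then has a set $J(z)$ of fewer than $k$ vertices and fewer than $k$ labels such that $z$ is fixed by all even permutations of $V\setminus J(z)$ and of $L\setminus J(z)$. By uniqueness, $\sigma$ commutes with the group action.

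Let $M$ be a complete assignment. The symmetric difference of $\sigma(M)$ and $\sigma(\emptyset)$ consists of disjoint cycles. For such a cycle $Z$, let $\mu^Z$ be the image of the perfect matching obtained from $\sigma(\emptyset)$ by exchanging along $Z$. The vectors $\mu^Z$ are non-negative and sum to $M$, so they are supported on $M$. By uniqueness, they are non-zero.

We first bound their supports. Fix a node $z$ of $Z$. Let $R$ be the set of vertices whose pair in $M$ avoids $J(z)$, so that $|R|\ge n-2k+2\ge5$. Let $H$ be the group of even permutations of $R$, each applied simultaneously to the labels assigned by $M$. This group fixes $z$ and preserves both $\sigma(M)$ and $\sigma(\emptyset)$. Hence it fixes every node of $Z$.

Let $t$ be a 3-cycle on $R$ acting on vertices only, and let $z'$ be a node of $Z$. The set $R\setminus J(z')$ has at least three members, and $H$ is 3-transitive on $R$. So $t$ is conjugate under $H$ to a 3-cycle on $R\setminus J(z')$. Both that 3-cycle and $H$ fix $z'$, and therefore $t$ does too. It follows that $t$ fixes $\mu^Z$.

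However, $t$ moves the pairs of $M$ at its three vertices out of $M$. Thus $\mu^Z$ vanishes on all pairs that meet $R$, and its support has at most $2k-2\le n-2$ pairs. We distinguish two cases.

- Some $\mu^Z$ has at least two pairs in its support. The stabilizer of $M$ permutes the cycles and induces all permutations of the pairs of $M$, so there are at least $\binom n2$ cycles. Let $\theta$ be 0 on $M$ and 1 elsewhere. Then $N=2^n$, and exchanging along any set of these cycles gives an optimal perfect matching.
- For every complete $M$, each $\mu^Z$ is supported on a single pair. For $M'\subseteq M$, exchanging along the cycles supported in $M'$ gives a perfect matching with image $M'$, which must be $\sigma(M')$. Hence
$$\sigma(M')=\sigma(\emptyset)+\sum_{e\in M'}\big(\sigma(\{e\})-\sigma(\emptyset)\big).$$
Every assignment extends to a complete one, so $\sigma$ extends to a section. By Proposition 1, there is a dual map.

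The last claim of the theorem follows from $\binom n2\ge2n$ in the first case. In the second case, it follows from Theorem 3 with all costs equal to $-1$. ∎

### 6.2 A Reduction with an Exponential Factor

The dual map is essential in Corollary 2. Without it, the factor $n^{\Theta(n)}$ can be improved by a reduction of linear size.

**Proposition 2.** *Every pattern has a reduction with $|E|+O(|U|)$ edges such that $N'\le2^{O(|U|)}N$ on all instances.*

*Proof.* By [16], there is an acyclic digraph with $O(|U|)$ nodes and arcs, with inputs $L$ and outputs $V$, in which any set of inputs is linked to any equally large set of outputs by disjoint paths. Give its arcs cost zero and add a loop of cost zero at each node. For each pair $v\ell$, add an arc from $v$ to $\ell$ with cost $\theta_{v\ell}$.

The cycle covers of this digraph are the solutions of an LAP. In each of them, the arcs from $V$ to $L$ form an assignment. Every assignment extends to a cycle cover. The extension is determined by a subset of the $O(|U|)$ arcs of the acyclic digraph. ∎

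## 7 Conclusion

The square in the bound of Dlask and Savchynskyy is forced by the linear translation of primal and dual solutions. For a 2-connected pattern, every reduction with such maps has two halves that communicate only about which elements are assigned. If both halves carry a share of the cost, they can choose different optimal assignments. If one half of a reduction for $K_{n,n}$ carries none and has capacity at least $1/2$, it creates $n^{\Omega(n)}$ ties on its own. Among these reductions, the mirror reduction is the best one that preserves uniqueness, on every instance.

We did not optimize the constant $1/96$ in Theorem 5. Our lower bounds also leave one class open: reductions of polynomial size that are neither symmetric nor equipped with a dual map. Whether such a reduction can achieve $N'\le N^c$ for some $c<2$ is a question for future work.
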